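# Exact Unsupervised Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised recalibration adapts a classifier to new base rates by watching its unlabeled predictions. Existing methods estimate the base rates and reweight, so estimation error becomes calibration error. We show that the calibration error can be exactly zero. Our procedures are randomized, read a random but finite number of predictions, and issue one probability vector $F$ with $P(Y=y\mid F)=F_y$ for every class. This probability includes the predictions that were read.

We assume label shift, known and linearly independent class-conditional laws of the prediction, and base rates in a known compact set of positive vectors. Exactly calibrated forecasts are then confined to an explicit convex set. They exist if its interior contains all candidate base rates, and they do not exist if some candidate lies outside the set. In the first case we determine the infimum of their excess Brier score. It is zero for classifiers that are occasionally arbitrarily confident in each class.

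If the logits have a log-density with bounded first and second derivatives, as Dirichlet outputs do, exactness is free to first order: it is attained with the excess Brier score of plugging in an estimator that meets the Cramér–Rao bound. When classes overlap and the candidate set has interior, no bounded number of predictions gives exactness.

## 1 Introduction

When the base rates in the field differ from those in training, one may want two things from the unlabeled predictions of a classifier:

1. **Quantification**: an estimate of the new base rates.
2. **Calibration**: forecasts that mean what they say, so that a class announced with probability 80% occurs in 80% of those cases.

Ziegler and Czyż (2019) make the second the goal of unsupervised recalibration (URC), and they pursue it through the first. They estimate the base rates and insert the estimate into Bayes' formula. Since the estimate is noisy, the goal is met only in the limit of infinite data. This matters most in their main application, where each of many subpopulations has its own base rates and a limited number of samples.

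We ask when the goal can be met exactly, and at what cost.

### 1.1 Calibration without knowing the base rates

The plug-in method lets the data choose the *value* of the forecast. We also let the data choose the *probability of announcing* each value. Calibration is a linear condition on these probabilities, so they only have to be right on average. The difficulty is that their unbiased estimates must be valid probabilities for every possible sample.

Under the assumptions in the abstract, we obtain three results for any finite number of classes.

- **Existence and price (Theorem 6).** Intersect, over all candidate base rates, the convex hulls of the possible posteriors. Exact recalibration is possible if the candidates lie in the interior of this intersection, and impossible if one lies outside it. In the first case we come arbitrarily close to the best calibrated oracle that knows the base rates but must forecast inside the intersection. No exact procedure beats that oracle. The boundary case is left open.
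- **A criterion on the classifier (Corollary 7).** Exact recalibration is possible for every positive lower bound on the base rates if and only if the support of the prediction contains every vertex of the simplex. The excess Brier score can then be made arbitrarily small.
- **No first-order cost (Theorem 9).** Suppose the logits have a log-density with bounded first and second derivatives. With $M$ predictions on average, an exact procedure has excess Brier score at most $(W+o(1))/M$, where $W$ is the constant of an efficient plug-in method.

Theorem 6 also covers uncalibrated black boxes with finitely many outputs and a positive, full-rank confusion matrix, provided labeled development samples can be drawn (Corollary 13). Throughout, calibration is marginal over the data read, in the same way as the coverage of a conformal prediction set.

### 1.2 Relationship to existing techniques

Reweighting by estimated base rates is the standard response to label shift (Saerens et al., 2002; Lipton et al., 2018; Garg et al., 2020). Tasche (2021) discusses the Cramér–Rao bound for the binary estimate. Podkopaev and Ramdas (2021) and Sun et al. (2023) give finite-sample guarantees for the reweighted classifier. Their bounds hold with high probability for the fitted rule and contain the error of the estimated weights. Kong et al. (2026) also work without labels, but use a second, calibrated reference model.

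Even with labels, the usual guarantees for single forecasts are approximate (Gupta and Ramdas, 2021) or asymptotic (Foster and Vohra, 1998). Our notion of exactness is the perfect calibration of Vovk and Petej (2014). Their Venn predictors attain it for every distribution, but they need labels and output several forecasts, of which the unknown label selects the calibrated one. We output one forecast and use no field labels, in exchange for a model and a random sample size.

Our main tool is the Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005). Jacob and Thiery (2015) relate it to unbiased estimation under range constraints. Dughmi et al. (2017) use it to make incentive constraints hold exactly from samples, which is the closest precedent in spirit. The proof of Theorem 9 also uses an exchangeable-pair identity (Stein, 1986) and debiasing by a random level (Rhee and Glynn, 2015).

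## 2 Outline

Section 3 treats a single population. It sets up the problem (§3.1), prepares a simulation lemma (§3.2), and proves the two main theorems (§3.3 and §3.4). Section 4 applies the result to subpopulations, and §5 removes the assumption that the classifier starts out calibrated. Section 6 shows when exact recalibration is impossible or inadvisable.

## 3 Global exact recalibration

The label $Y$ takes values in $\{1,\dots,k\}$, with $k\ge2$. Let $\Delta$ be the probability simplex, with vertices $e_y$, centre $o$ and interior $\Delta^\circ$. Interiors of subsets of $\Delta$ are taken in its affine hull, and $|\cdot|$ is the Euclidean norm. For $0<a<1/k$ let $\Pi_a=\{\pi\in\Delta:\min_y\pi_y\ge a\}$. For a positive vector $x$ and $c\in\Delta$ write
$$x\odot c=(x_yc_y)_y/\langle x,c\rangle,\qquad x^{-1}=(1/x_y)_y .$$

### 3.1 From known to unknown base rates

We keep the consistency assumption of Ziegler and Czyż.

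**Axiom 1.** The law $P_y$ of the prediction $C$ given $Y=y$ is the same in development and in the field.

Except in §5, the classifier is calibrated in development, and the laws $P_y$ are known and linearly independent. After reweighting $C$ to equal base rates we have
$$P_y(dc)=c_y\,\Lambda(dc),\qquad \Lambda=P_1+\dots+P_k .$$
If the field base rates $\pi$ were known, the ideal forecast would be $\pi\odot C$.

For $p\in\Delta^\circ$ put
$$I_p=\int\frac{cc^\top}{\langle p,c\rangle}\,\Lambda(dc),\qquad \iota_p(c)=\frac{I_p^{-1}c}{\langle p,c\rangle}.\tag{1}$$
The function $\iota_p$ is bounded, and $\mathbb E_\pi\iota_p(C)=\pi$ for every $\pi$. Its coordinates sum to one because $I_pp=(1,\dots,1)^\top$.

It costs nothing to work in a slightly more general setting.

**Definition 2.** A *field model* has a parameter $\theta$ in a compact subset $\Theta$ of a Euclidean space. A new sample has law
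$$P_\theta(C\in dc,\,Y=y)=j^\theta_y(c)\,\Lambda(dc),$$
where $\Lambda$ is a finite measure with full support on a compact metric space $\mathcal C$. Independently, we observe an i.i.d. stream $X_1,X_2,\dots$. We require:

1. The vector $j^\theta(c)$ is linear in $\theta$ and continuous in $c$. Its $k$ coordinates are linearly independent functions of $c$, and their sum $q^\theta$ is positive everywhere.
2. The laws of $X_1$ for different $\theta$ have the same null sets.
3. The map $\theta\mapsto\theta$ is simulable.

Here a vector-valued function $f$ on $\Theta$ is *simulable* if some randomized procedure reads the stream up to a stopping time $N$ and returns a uniformly bounded $\hat f$ with $\mathbb E_\theta\hat f=f(\theta)$. The time $N$ must have *exponential tails*: $\sup_\theta P_\theta(N>n)\le Ae^{-\alpha n}$ for some $A,\alpha>0$.

URC is the field model in which $\theta=\pi$ ranges over a compact subset of $\Delta^\circ$, the space $\mathcal C$ is the support of $\Lambda$, and $j^\pi_y(c)=\pi_yc_y$. The $X_i$ are unlabeled field predictions, and $\iota_o(X_1)$ simulates $\pi$.

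In any field model, the ideal forecast is $b^\theta=j^\theta/q^\theta$ and the base rates are $\pi^\theta=\int j^\theta d\Lambda$.

**Definition 3.** A *recalibrator* sees $C$ and an independent random seed, reads the stream up to a stopping time $N$, and returns $F\in\Delta$. The time $N$ must be almost surely finite for every $\theta$. The recalibrator is *exact* if
$$\mathbb E_\theta[e_Y\mid F]=F\quad\text{almost surely, for every }\theta\in\Theta .$$
Its *regret* is the excess Brier score
$$\mathbb E_\theta|F-e_Y|^2-\mathbb E_\theta|b^\theta(C)-e_Y|^2=\mathbb E_\theta|F-b^\theta(C)|^2 .$$

**Example 4 (Ornithologist's detector).** A yes/no owl detector has sensitivity and specificity $0.9$. The share $p$ of recordings with an owl lies in $[0.4,0.6]$. Suppose we only ever announce 20% or 80%. These forecasts are calibrated precisely when
$$P(80\%\mid\text{owl})=\frac{4(5p-1)}{15p},\qquad P(80\%\mid\text{no owl})=\frac{5p-1}{15(1-p)} .$$
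Call these numbers $x$ and $x'$. We obtain them by announcing 80% with probability $(9x-x')/8$ after a "yes", and with probability $(9x'-x)/8$ after a "no". Both are rational functions of $p$ with values in $(0,1)$. So we do not need to know $p$. It is enough to toss coins with these biases.

### 3.2 Simulating functions of the base rates

We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $I\subset(0,1)$ be a closed interval and let $g:I\to(0,1)$ be real analytic. Then a coin of bias $g(p)$ can be produced from tosses of a coin of unknown bias $p\in I$. The number of tosses has exponential tails, uniformly in $p$.

**Lemma 5.**

1. *Sums and products of simulable functions are simulable. So is $1/f$, if $f$ is simulable and $\inf f>0$.*
2. *Let $f$ be simulable and $\varepsilon>0$. Then $f$ has a simulation whose outputs lie in the affine hull of $f(\Theta)$ and within $\varepsilon$ of its closed convex hull.*

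*Proof.* Simulations run one after another on fresh observations are independent. This gives sums and products.

A scalar output $\hat f\in[-B,B]$ yields a coin of bias $1/2+f/(4B)$. Hence, if $g$ is analytic with $|g|<B'$ on a closed interval containing $f(\Theta)$, then $g\circ f$ is simulable with outputs $\pm B'$. The tails remain exponential, since both the number of runs and their i.i.d. lengths have exponential tails (Nacu and Peres, 2005, Proposition 12). Taking $g(x)=1/x$ finishes part 1.

For part 2, use orthonormal coordinates on the affine hull. Let $Z$ be the average of $n$ simulations of $f$, projected onto the closed convex hull of $f(\Theta)$. Projection does not increase the distance to $f(\theta)$, so the bias $f-\mathbb EZ$ has norm at most $B/\sqrt n$ for a constant $B$. The bias is itself simulable. Taking $g(x)=x$, we simulate each of its coordinates with outputs $\pm2B/\sqrt n$. Add these outputs to $Z$ and take $n$ large. ∎

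### 3.3 When exact recalibration is possible

A *rule* is a Markov kernel from $\mathcal C$ to $\Delta$, that is, a randomized forecast that uses only $C$. It is *calibrated at $\theta$* if its output satisfies $\mathbb E_\theta[e_Y\mid F]=F$. Define
$$K_\theta=\operatorname{conv}b^\theta(\mathcal C),\qquad K_*=\bigcap_{\theta\in\Theta}K_\theta .$$
Let $\operatorname{price}(\theta)$ be the infimum of the regret at $\theta$ over all rules that are calibrated at $\theta$ and take values in $K_*$. These rules may depend on $\theta$.

**Theorem 6.** *Consider any field model.*

1. *Every exact recalibrator has $F\in K_*$ almost surely, and its regret at each $\theta$ is at least $\operatorname{price}(\theta)$. None exists if $\pi^\theta\notin K_*$ for some $\theta$.*
2. *Suppose $\pi^\theta\in\operatorname{int}K_*$ for all $\theta$, and let $\eta>0$. Then there is an exact recalibrator whose regret at each $\theta$ is at most $\operatorname{price}(\theta)+\eta$. It uses finitely many forecast values, and $N$ has exponential tails.*

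*Proof of part 1.* Given $C$, the forecast is independent of $Y$. Under $P_\theta$ we therefore have
$$F=\mathbb E_\theta[b^\theta(C)\mid F]\in K_\theta .$$
The event $\{N=n,\ F\notin K_\theta\}$ depends only on $C$, the seed and $X_1,\dots,X_n$. Being null under $P_\theta$, it is null under every $P_{\theta'}$. So the support of $F$ under $P_{\theta'}$ lies in each of the closed sets $K_\theta$, and hence in $K_*$.

By convexity, $\pi^{\theta'}=\mathbb E_{\theta'}F\in K_*$. The conditional law of $F$ given $C$ under $P_{\theta'}$ is one of the rules in the definition of $\operatorname{price}(\theta')$. ∎

*Proof of part 2.* We construct a nearly optimal oracle rule that is strictly positive and rational in $\theta$, and then simulate it.

**Step 1: the price is lower semicontinuous.** Identify a rule with a measure $\gamma$ on $\mathcal C\times K_*$ whose first marginal is $\Lambda$. These measures form a weakly compact set. Calibration at $\theta$ says that
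$$\int g(v)\,\bigl(j^\theta(c)-q^\theta(c)v\bigr)\,\gamma(dc,dv)=0\quad\text{for all continuous }g .$$
This is a closed condition on $(\theta,\gamma)$, and the constant forecast $\pi^\theta$ satisfies it. The regret $\int|v-b^\theta|^2q^\theta\,d\gamma$ is jointly continuous. So the infimum is attained and is lower semicontinuous in $\theta$.

**Step 2: a correction map.** Let $V\subset\Delta$ be finite and span $\mathbb R^k$. Fix linear forms $\lambda_v$ with $\sum_v\lambda_v(x)v=x$. A *signed rule* on $V$ is a family of bounded functions $(\varphi_v)_{v\in V}$ on $\mathcal C$ with sum one. Put
$$T_v=\int\varphi_v\,j^\theta d\Lambda,\qquad R_v=T_v-\Bigl(\sum_yT_{vy}\Bigr)v .$$
Calibration at $\theta$ means that all $R_v$ vanish, or equivalently that each $T_v$ is a multiple of $v$.

Let $h^\theta=\bigl(\int j^\theta j^{\theta\top}d\Lambda\bigr)^{-1}j^\theta$, so that
$$\int\langle h^\theta,x\rangle\,j^\theta d\Lambda=x\qquad(x\in\mathbb R^k).\tag{2}$$
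Define
$$(\Gamma_\theta\varphi)_v=\varphi_v+\Bigl\langle h^\theta,\ \lambda_v\Bigl(\sum_uR_u\Bigr)v-R_v\Bigr\rangle .$$
The added terms sum to zero over $v$. By (2), they turn each $T_v$ into a multiple of $v$. Thus $\Gamma_\theta\varphi$ is a signed rule calibrated at $\theta$, and it equals $\varphi$ if $\varphi$ was already calibrated at $\theta$. The map is jointly continuous for the supremum norm. It is rational in $\theta$, with a denominator that is positive on $\Theta$.

Call a rule on a finite spanning set $V\subset\operatorname{int}K_*$ *good at $\theta$* if

- it is calibrated at $\theta$,
- its regret at $\theta$ is less than $\operatorname{price}(\theta)+\eta$, and
- $\inf_c\varphi_v(c)>0$ for every $v\in V$.

Call it *adequate at $\theta$* if the last condition is only required on some spanning subset $V_0\subset V$.

**Step 3: every $\theta$ has an adequate rule.** Drop the superscript $\theta$, and let $F$ attain the price. Let $F'$ equal $F$ with probability $1-\varepsilon$ and an independent copy of $F$ otherwise. Then
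$$F''=\mathbb E[e_Y\mid F']=(1-\varepsilon)F'+\varepsilon\pi$$
is calibrated. It lies in $(1-\varepsilon)K_*+\varepsilon\pi$, a compact convex subset of $\operatorname{int}K_*$. Partition this set into finitely many cells of diameter at most $\varepsilon$, and replace $F''$ by its conditional mean given its cell. The result is calibrated, has finitely many values in $\operatorname{int}K_*$, and has regret $\operatorname{price}(\theta)+O(\varepsilon)$.

Next consider the rule that, for $z=1,\dots,k$, announces
$$v^z=(1-\varepsilon)\pi+\varepsilon\,\mathbb E[b_z(C)\,b(C)]/\pi_z$$
with probability $(1-\varepsilon)\pi_z+\varepsilon b_z(c)$. Its vectors $T$ are $\pi_zv^z$, so it is calibrated. These vectors are the rows of the positive definite matrix $(1-\varepsilon)\pi\pi^\top+\varepsilon\,\mathbb E[bb^\top]$, so the $v^z$ span $\mathbb R^k$. For small $\varepsilon$ they lie in $\operatorname{int}K_*$. Mixing this rule into the previous one with a small weight gives an adequate rule.

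**Step 4: an adequate rule yields a good rule on any larger finite $V\subset\operatorname{int}K_*$.** Consider the convex cone of all vectors $\int g\,j^\theta d\Lambda$ with $g$ bounded and $\inf g>0$. Concentrating $g$ near a point $c$ shows that its closure contains $j^\theta(c)$. The closure therefore contains the cone over $K_\theta$. A convex set contains the interior of its closure, so each $v\in V$ equals $\int g_v\,j^\theta d\Lambda$ for such a function $g_v$.

Extend the adequate rule by zero to $V$. Add $\varepsilon g_v$ to $\varphi_v$ for each $v\notin V_0$, and subtract the total from one component in $V_0$. The residuals $R_v$ outside $V_0$ are still zero. Now apply $\Gamma_\theta$ with forms $\lambda_v$ that vanish outside $V_0$. This leaves the components outside $V_0$ unchanged. The overall change is $O(\varepsilon)$, so the result is good for small $\varepsilon$.

**Step 5: one rational family.** If $\varphi$ is good at $\theta$, then by Steps 1 and 2 the rule $\Gamma_{\theta'}\varphi$ is good at all $\theta'$ near $\theta$. By compactness, finitely many value sets serve all of $\Theta$. Let $V$ be their union. By Step 4, every $\theta$ has a good rule on this one set $V$.

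Use compactness again. There are rules $\varphi^1,\dots,\varphi^r$ on $V$ and an open cover $U_1,\dots,U_r$ of $\Theta$ such that $\Gamma_\theta\varphi^i$ is good at each $\theta\in U_i$. For a continuous partition of unity $(w_i)$ subordinate to this cover, the rule
$$\psi^\theta=\sum_iw_i(\theta)\,\Gamma_\theta\varphi^i$$
is good at every $\theta$. By compactness and Step 1, positivity and the regret bound hold with uniform margins.

Replace the $w_i$ by uniformly close polynomials with sum one. The two strict inequalities survive. Calibration survives exactly, because every signed rule $\Gamma_\theta\varphi^i$ is calibrated at $\theta$, whether or not $\theta\in U_i$.

**Step 6: simulation.** The map $\theta\mapsto\psi^\theta$ is now rational and takes values in a finite-dimensional space of bounded functions. Its components are bounded below by some $2\sigma>0$. By Lemma 5 we can draw from the stream a random rule $\hat\psi$ with components at least $\sigma$ and $\mathbb E_\theta\hat\psi=\psi^\theta$.

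Announce $v$ with probability $\hat\psi_v(C)$. Since $\hat\psi$ is independent of $(C,Y)$, the triple $(C,Y,F)$ has the same law as under the oracle rule $\psi^\theta$. ∎

Two features of the proof are used later. The rule $\hat\psi$ is drawn without looking at $C$. Also, any finitely many points of $\operatorname{int}K_*$ can be added to $V$ in Step 5.

**Corollary 7.** *Consider the URC model.*

1. *An exact recalibrator exists on every $\Pi_a$ if and only if $\mathcal C$ contains all vertices of $\Delta$. In that case, for each $a$, its regret can be made uniformly as small as desired.*
2. *Let $k=2$, and let $L$ be the smaller of $\sup_{\mathcal C}c_1/c_2$ and $\sup_{\mathcal C}c_2/c_1$. An exact recalibrator exists if the largest candidate odds $\pi_1/\pi_2$ are less than $L$ times the smallest. None exists if they are more than $L$ times the smallest.*

*Proof.* If $\mathcal C$ contains the vertices, then $K_*=\Delta$. The ideal forecast is then allowed, so the price is zero. Conversely, exactness on $\Pi_a$ forces $\Pi_a\subset K_o=\operatorname{conv}\mathcal C$. Let $a\to0$.

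For $k=2$, the set $K_\pi$ is, on the odds scale, the interval spanned by the likelihood ratios $c_1/c_2$, multiplied by $\pi_1/\pi_2$. Intersect these intervals and apply Theorem 6. ∎

**Example 8 (Ornithologist's detector, continued).** Here $L=9$. Exact recalibration is possible for any compact range of base rates inside $(1/4,3/4)$, and impossible for $[0.2,0.8]$. For the range $[0.4,0.6]$ we get $K_*=[1/7,6/7]$. At $p=1/2$ the best forecast uses the two endpoints instead of $0.1$ and $0.9$. The price is $2\bigl(0.4^2-(5/14)^2\bigr)\approx0.065$, however many recordings are available.

### 3.4 Exact recalibration at the efficient rate

Theorem 6 does not say how many predictions a given regret requires. We now compare with the best plug-in methods.

The covariance of $\iota_\pi(C)$ under $\pi$ is $\Sigma^*_\pi=I_\pi^{-1}-\pi\pi^\top$. This is the Cramér–Rao bound, since $\iota_\pi$ is unbiased and affine in the score. Let $D_c$ be the Jacobian of $t\mapsto t\odot c$ at $t=\pi$, and put
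$$W(\pi)=\mathbb E_\pi\operatorname{tr}\bigl(D_C\Sigma^*_\pi D_C^\top\bigr).$$
Then $W(\pi)/M$ is the leading term of the regret when an efficient estimate from $M$ predictions is plugged in.

The *logits* $(\log(c_y/c_k))_{y<k}$ identify $\Delta^\circ$ with $\mathbb R^{k-1}$ and turn $\odot$ into addition. In this subsection, densities of predictions and forecasts, and derivatives with respect to them, refer to these coordinates.

**Theorem 9.** *In the URC model, suppose that $\Lambda$ has a positive density $\omega$ on $\Delta^\circ$, and that $\log\omega$ is $C^2$ with bounded first and second derivatives. Let $0<a<1/k$ and $\eta>0$. For all large $M$ there is a recalibrator that is exact on $\Pi_a$ and satisfies*
$$\mathbb E_\pi N\le M,\qquad \mathbb E_\pi|F-\pi\odot C|^2\le\frac{W(\pi)+\eta}{M}\qquad(\pi\in\Pi_a).$$

The assumption holds if the development predictions are Dirichlet distributed. It fails for Gaussian logits, which are covered only by Corollary 7.

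The procedure gives almost every sample a slightly shifted plug-in forecast. A small fraction of samples is diverted and used to cancel the remaining miscalibration. We need two lemmas. The first concerns a noisy label that equals $z$ with probability $\nu^z_y$ given $Y=y$, where
$$\nu^z=(1-a^2)e_z+a^2o .$$
It says that such a label can produce any small prescribed miscalibration at the forecast $o$.

**Lemma 10.** *There are a finite set $V\subset\Delta^\circ$ containing $o$, a number $\kappa>0$, and a random affine map $x\mapsto\hat\Phi(x)$ from $\mathbb R^k$ to $\mathbb R^{k\times V}$, drawn from a bounded expected number of field predictions, with two properties. If $\max_y|x_y|\le\kappa$, the rows of $\hat\Phi(x)$ are probability vectors. For all $\pi\in\Pi_a$, $v\in V$ and $x$, the quantity*
$$\frac{\pi_y}{v_y}\sum_z\nu^z_y\,\mathbb E_\pi\hat\Phi_{zv}(x)+x_y1_{v=o}\tag{3}$$
*does not depend on $y$.*

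*Proof.* Take the field model with $\mathcal C=\{\nu^1,\dots,\nu^k\}$, counting measure, $j^\pi_y(c)=\pi_yc_y$, and the actual field predictions as its stream. Here $K_\pi$ consists of those $v$ for which all coordinates of $\pi^{-1}\odot v$ are at least $a^2/k$. For $\pi\in\Pi_a$ and $v\in\Pi_{a/2}$ these coordinates are at least $a^2/2$. Hence $\Pi_a\subset\operatorname{int}K_*$.

The proof of Theorem 6 gives a spanning set $V\ni o$ and a random rule $\hat\psi\ge\sigma$ whose mean is calibrated. Let $\hat h$ simulate the rational function $h^\pi$, and set
$$\hat\Phi_{zv}(x)=\hat\psi_v(\nu^z)+\tfrac1k\bigl\langle\hat h(\nu^z),\ \lambda_v(x)v-1_{v=o}\,x\bigr\rangle .$$
The rows sum to one. The entries are nonnegative for small $x$, because $\hat h$ is bounded. By (2), the vector $T_v$ of the mean rule is a multiple of $v$ minus $1_{v=o}\,x/k$. Dividing its $y$-th coordinate by $v_y$ gives the claim. ∎

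The second lemma replaces a large correction on a rare event by a correction that is always small.

**Lemma 11.** *Let $Z_1,Z_2,\dots$ be i.i.d. in a known bounded subset of a Euclidean space, with mean in a known closed set $\mathcal K$, and let $d>0$. Let $G(Z_1,\dots,Z_n)$ be a function-valued statistic with supremum norm $\|G\|\le1$ that vanishes unless $\operatorname{dist}(\bar Z_n,\mathcal K)>d$. For $n$ large, depending only on the bounded set and $d$, there is a randomized statistic with the same mean as $G$ and norm at most $n^{-2}$. It reads $n$ observations on average.*

*Proof.* Put $n_l=2^ln$, $d_l=\frac d2(1+2^{-l/4})$ and $G_0=G$. For $l\ge1$, let $U_l$ be the average of $G_{l-1}$ over all ordered selections of $n_{l-1}$ of the first $n_l$ observations. Split it as $U_l=G_l+H_l$, where
$$G_l=U_l\,1\{\operatorname{dist}(\bar Z_{n_l},\mathcal K)>d_l\}.$$
A selection contributes to $H_l$ only if its mean is at least $d_{l-1}-d_l$ away from $\bar Z_{n_l}$. Hoeffding's (1963) inequality for sampling without replacement gives, for every sample,
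$$\|H_l\|\le A\exp(-\alpha n2^{l/2}).$$
For large $n$ this is at most $4^{-l}n^{-2}$ for all $l$.

Since $\|G_l\|\le1$ and $d_l\ge d/2$, the law of large numbers gives $\mathbb EG_l\to0$. Hence $\mathbb EG=\sum_{l\ge1}\mathbb EH_l$. Choose level $l\ge1$ with probability $4^{-l}$ and return $4^lH_l$. With the remaining probability return zero. The expected number of observations is $\sum_l4^{-l}n_l=n$. ∎

*Proof of Theorem 9.* The parameters are a block length $m$, a tolerance $d$ and a number of blocks $n$, chosen in this order. A fraction $\delta\le1/n$ of the samples will be diverted. Constants in $O(\cdot)$ depend only on $a$, $k$, $\omega$ and $m$.

**Step 1: nearly efficient unbiased blocks.** In a block of $m$ predictions, average $\iota_o$ over the first $\lfloor\sqrt m\rfloor$ and project onto $\Pi_a$ to get $p$. Let $\xi$ be the average of $\iota_p$ over the rest. Then $\xi$ is bounded, its coordinates sum to one, and $\mathbb E_\pi[\xi\mid p]=\pi$. Its covariance $\Sigma(\pi)$ is a polynomial in $\pi$. As $m\to\infty$, the pilot $p$ converges to $\pi$ in probability uniformly on $\Pi_a$, so
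$$m\Sigma(\pi)\to\Sigma^*_\pi\quad\text{uniformly on }\Pi_a .\tag{4}$$
Let $\bar\xi$ be the mean of $n$ independent blocks $\xi_1,\dots,\xi_n$, and let $t$ be its projection onto $\Pi_{a/2}$.

**Step 2: diversion.** For a prediction $c$ and each $z$, let $g$ solve $g\odot\nu^z=c$. Divert the sample with tag $(g,z)$ with probability
$$\delta\,\langle g,\nu^z\rangle\,\omega(g)/\omega(c).$$
These probabilities are $O(\delta)$, because $\log\omega$ is Lipschitz. Given $Y=y$, the tag has density
$$\delta\,\omega(g)\,g_y\,\nu^z_y ,\tag{5}$$
of total mass $\delta$. The undiverted predictions have density $c_y\omega'(c)$, where $\omega'=\omega\,(1+O(1/n))$ does not depend on $y$.

**Step 3: the forecast for undiverted samples.** For $u\in\Delta^\circ$ define
$$\mu_t(u)=\frac{\omega(t^{-1}\odot u)}{\langle t^{-1},u\rangle},\qquad \rho_y(t,u)=\frac{\mu_t(u)}{t_y},\qquad s_y(u)=\sum_z\Sigma_{yz}(t)\,\frac{\partial_{t_z}\rho_y(t,u)}{\mu_t(u)} .$$
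The function $\mu_t$ is the density of the ideal forecast under base rates $t$. For $t\in\Pi_{a/2}$, the function $\log\rho_y$ has bounded first and second derivatives in $(t,u)$. So $\rho_y$ and its first two $t$-derivatives are $O(\omega(u))$, while $s$ and its $u$-derivative are bounded.

The map $\Psi(u)=(1+s(u)/n)\odot u$ thus differs from the identity by $O(1/n)$ in $C^1$. For large $n$ it is a diffeomorphism. An undiverted sample receives the forecast
$$F=\Psi^{-1}(t\odot C).$$
Given $t$ and $Y=y$, a change of variables shows that these forecasts have density $u_y(1+s_y/n)\,\tilde\mu(u)/t_y$. Here, with $c=t^{-1}\odot\Psi(u)$,
$$\tilde\mu(u)=\frac{\langle t,c\rangle\,\omega'(c)\,|\det D\Psi(u)|}{\langle1+s(u)/n,\,u\rangle}=\mu_t(u)\bigl(1+O(1/n)\bigr).$$

A forecast is calibrated if the density of $(F,Y)$ at $(u,y)$, divided by $u_y$, does not depend on $y$. Write
$$\zeta_y=(1+s_y/n)\,\tilde\mu/t_y-\rho_y(t,\cdot)=O(\omega/n).$$
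The undiverted samples contribute $\mathbb E\tilde\mu+r_y$ to this quotient, where
$$r_y=\mathbb E\Bigl[(\pi_y-t_y)\bigl(\rho_y(t,\cdot)+\zeta_y\bigr)+\frac{s_y\tilde\mu}{n}\Bigr].\tag{6}$$
It remains to cancel $r_y$.

**Step 4: an unbiased estimate of $r$ that is always small.** Draw $n$ further blocks $\xi'_i$. Let $t^{(i)}$ be $t$ recomputed with $\xi'_i$ in place of $\xi_i$. Suppressing $u$, put
$$\hat r_y=\frac1{2n}\sum_i(\xi'_{iy}-\xi_{iy})\bigl(\rho_y(t)-\rho_y(t^{(i)})\bigr)+(\bar\xi_y-t_y)\rho_y(t)+(\bar\xi'_y-t_y)\zeta_y+\frac{s_y\tilde\mu}{n}.$$
Exchanging $\xi_i$ and $\xi'_i$ shows that the first term has mean $\mathbb E[(\pi_y-\bar\xi_y)\rho_y(t)]$. Comparing with (6) gives $\mathbb E\hat r=r$. For every sample, $\hat r=O(\omega)$.

Let
$$Z_i=\Bigl(\xi_i,\ \xi'_i,\ \tfrac12(\xi'_i-\xi_i)(\xi'_i-\xi_i)^\top\Bigr),\qquad \mathcal K=\{(\pi,\pi,\Sigma(\pi)):\pi\in\Pi_a\}.$$
Then $\mathbb EZ_i\in\mathcal K$. Write $\bar Z_n=(\bar\xi,\bar\xi',\tilde\Sigma)$, and suppose that $\operatorname{dist}(\bar Z_n,\mathcal K)\le d\le a/4$. For large $n$ no projection is active, so $t=\bar\xi$ and $t^{(i)}=t+(\xi'_i-\xi_i)/n$. Moreover, $\bar\xi'-t$ and $\tilde\Sigma-\Sigma(t)$ are $O(d)$.

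The second term of $\hat r_y$ then vanishes, and the third is $O(d\omega/n)$. Up to errors $O(\omega/n^2)$, the first and fourth are
$$-\frac1n\sum_z\tilde\Sigma_{yz}\,\partial_{t_z}\rho_y(t)\qquad\text{and}\qquad\frac1n\sum_z\Sigma_{yz}(t)\,\partial_{t_z}\rho_y(t).$$
For $n\ge1/d$ it follows that $\hat r=O(d\omega/n)$ on this event.

Apply Lemma 11 to a constant multiple of $(\hat r/\omega)\,1\{\operatorname{dist}(\bar Z_n,\mathcal K)>d\}$, and use the result in place of that part of $\hat r$. We obtain an estimate $\tilde r$, based on $O(n)$ predictions on average, with
$$\mathbb E\tilde r=r,\qquad|\tilde r_y(u)|\le A_1d\,\omega(u)/n\quad\text{for every sample.}$$
The constant $A_1$ does not depend on $d$, $n$ or $\delta$. Set $\delta=kA_1d/(\kappa n)$, which is at most $1/n$ for small $d$.

**Step 5: the forecast for diverted samples.** For a sample with tag $(g,z)$, draw $\tilde r$ and, independently, the map $\hat\Phi$ of Lemma 10. Put
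$$x=\frac{k\,\tilde r(g)}{\delta\,\omega(g)},$$
so that $\max_y|x_y|\le\kappa$. Draw $v$ from row $z$ of $\hat\Phi(x)$ and announce $F=g\odot v$.

For $u=g\odot v$ we have $u_y=g_yv_y/\langle g,v\rangle$. By (5), the diverted samples contribute
$$\sum_{v\in V}\delta\,\omega(g)\,\langle g,v\rangle\,\frac{\pi_y}{v_y}\sum_z\nu^z_y\,\mathbb E\hat\Phi_{zv}(x),\qquad g=v^{-1}\odot u,$$
to the quotient of Step 3. Since $\hat\Phi$ is affine and independent of $\tilde r$, we may replace $x$ by its mean. By (3), and since $\langle g,o\rangle=1/k$, this contribution is $-r_y(u)$ plus a term that does not depend on $y$. It cancels (6), so the recalibrator is exact.

**Step 6: the cost.** The estimates of Steps 4 and 5 are needed only with probability $\delta\le1/n$. Hence $\mathbb EN\le nm+O(1)$.

For an undiverted sample,
$$F-\pi\odot C=D_C(t-\pi)+O\bigl(|t-\pi|^2+1/n\bigr).$$
The probability that $t\ne\bar\xi$ is exponentially small in $n$, and $\mathbb E|\bar\xi-\pi|^4=O(n^{-2})$. A diverted sample has squared error at most $2$. The regret is therefore at most
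$$\frac1n\,\mathbb E_\pi\operatorname{tr}\bigl(D_C\Sigma(\pi)D_C^\top\bigr)+\frac{2kA_1d}{\kappa n}+O(n^{-3/2}).$$
Choose $m$ large using (4), and then $d$ small. For large $n$ the bound is at most $(W(\pi)+\eta/2)/(nm)$. Taking $n=M/m-O(1)$ completes the proof. ∎

## 4 Local exact recalibration

Suppose that the field consists of $S$ independently sampled subpopulations. Each satisfies Axiom 1 and has its own unknown base rates in a common candidate set $\Theta$. Assume that $\Theta$ meets the condition of Theorem 6(2).

> **Algorithm 1: Exact local recalibration**
>
> 1. In development, construct the rational family $\psi^\theta$ from the proof of Theorem 6.
> 2. For each subpopulation, read its unlabeled predictions until Lemma 5 returns a rule $\hat\psi$.
> 3. For each later sample from that subpopulation, announce $v$ with probability $\hat\psi_v(C)$.

**Corollary 12.** *Algorithm 1 is exactly calibrated within every subpopulation. The expected number of predictions it reads per subpopulation is bounded independently of $S$.*

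*Suppose each subpopulation $i$ receives a fixed positive number of forecasts. Their average is an unbiased estimate of its base rates. For fixed test functions $\chi_i:\Delta\to\mathbb R^k$ with $|\chi_i|\le1$, let $B_i$ be the average of $\langle\chi_i(F),e_Y-F\rangle$ over these forecasts. Then*
$$P\Bigl(\Bigl|\frac1S\sum_iB_i\Bigr|>x\Bigr)\le2e^{-Sx^2/4}.$$

*Proof.* Apply Theorem 6 to each subpopulation. Exactness gives $\mathbb EF=\pi$ and $\mathbb EB_i=0$. The $B_i$ are independent and lie in $[-\sqrt2,\sqrt2]$, so Hoeffding's inequality applies. ∎

Ziegler and Czyż show that averaging the predictions of a binary classifier understates a shift in base rates. After Algorithm 1, the same average has no bias. The realized discrepancy in any fixed bounded test also vanishes as subpopulations are added, although the expected amount of data from each stays bounded.

## 5 Extension to uncalibrated classifiers

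The laws $P_y$ are often unknown. As in the original URC, we can then partition the outputs of an arbitrary black box into finitely many cells and use labeled development data.

Let $Q$ and $J$ be the tables of joint probabilities of cell and label, in development and in the field. Axiom 1 says that $J=Q\operatorname{diag}(w)$ for a vector of class weights $w$. Each observation $X_i$ now consists of one labeled development sample and one independent unlabeled field sample.

**Corollary 13.** *Let $\theta=(Q,J)$ range over a known compact set on which Axiom 1 holds, all entries are positive, and $Q$ has rank $k$. Then both parts of Theorem 6 hold, with $C$ the cell of the new sample.*

*Proof.* Take counting measure on the cells and $j^\theta_y(c)=J_{cy}$. The first two conditions of Definition 2 follow from positivity and the rank. The entries of $Q$ and of the field cell probabilities $q=Qw$ are means of observed indicators. Since $w=(Q^\top Q)^{-1}Q^\top q$, Lemma 5 shows that $\theta$ is simulable. ∎

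For instance, suppose the ornithologist has balanced development data and knows only that sensitivity and specificity lie in $[0.9,0.99]$ and that $p\in[0.3,0.7]$. Then $K_*=[7/34,27/34]$, and exact recalibration is still possible.

## 6 Contraindications

Two obstructions explain the form of our results. Both concern the URC model.

**Proposition 14 (bounded samples).** *Suppose $P_1$ and $P_2$ are not mutually singular, and fix $a$. There is a constant $A$ such that every recalibrator with $N\le n$ satisfies*
$$\sup_{\pi\in\Pi_a}|\mathbb E_\pi F_1-\pi_1|\ge e^{-A(n+1)} .$$
*Consequently, every exact recalibrator on $\Pi_a$ has $\sup_\pi P_\pi(N>n)\ge e^{-A(n+1)}$ for all $n$.*

*Proof.* The function $f(\pi)=\mathbb E_\pi F_1-\pi_1$ is a polynomial of degree at most $n+1$ on $\Delta$. The line through $o$ and a vertex meets $\Pi_a$ in a segment of positive length. Chebyshev's bound on the growth of polynomials outside an interval gives $|f(e_y)|\le A_0^{n+1}\sup_{\Pi_a}|f|$, where $A_0$ depends on $a$ and $k$.

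Let $\gamma>0$ be the mass of $P_1\wedge P_2$. Then
$$f(e_2)-f(e_1)=\mathbb E_{e_2}F_1+\mathbb E_{e_1}(1-F_1)\ge\gamma^{n+1},$$
which proves the first claim. For the second, stop an exact recalibrator after $n$ predictions and return $o$ if it has not finished. This changes $\mathbb E_\pi F_1$ by at most $P_\pi(N>n)$. ∎

So the tails in Theorem 6 cannot be made faster than exponential in this setting.

**Proposition 15 (vanishing base rates).** *If $\Lambda(\{e_y\})=0$ for some $y$, then no recalibrator is exact for all $\pi\in\Delta^\circ$.*

*Proof.* Let $\pi^0$ be uniform on the classes other than $y$. The prediction then has density $(1-c_y)/(k-1)$ with respect to $\Lambda$, so its laws under $\pi^0$ and $o$ have the same null sets.

For an exact recalibrator, $\mathbb E_\pi[F_y1_{N\le n}]$ is a polynomial in $\pi$ that lies between $0$ and $\pi_y$ on $\Delta^\circ$. It therefore vanishes at $\pi^0$, and hence at $o$. Letting $n\to\infty$ gives $\mathbb E_oF_y=0$, whereas exactness requires $1/k$. ∎

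There are also two situations in which the method should not be used.

1. **The guarantee must hold for the particular rule that was drawn.** Our calibration averages over the predictions read. This suits many subpopulations or repeated deployments. It does not make a single fitted rule exactly calibrated.
2. **The classifier is coarse and only the Brier score matters.** The price in Theorem 6 does not shrink with more data. In Example 8 at $p=1/2$, the uncorrected forecasts are already ideal, and insisting on exactness for the whole range makes them worse.

Finally, the constructions rely on Axiom 1 and on compactness arguments. We have not bounded their constants or tested them on data.

## 7 Summary

Under label shift, a finite number of unlabeled predictions can suffice for perfect marginal calibration, even though they do not determine the base rates.

- For the models of Definition 2, the convex set $K_*$ decides whether this is possible, apart from the boundary case. When the candidate base rates lie in its interior, it also gives the infimum of the regret.
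- For calibrated classifiers with known output distribution whose predictions approach every vertex, that infimum is zero whenever the base rates are bounded away from zero.
- Under the smoothness assumption of Theorem 9, exact calibration is compatible with the first-order regret of an efficient plug-in method.
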